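# IDENTIFIABLE SURFACES AND A SINGLE GRADIENT PROJECTION STEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Wright's capture and convergence theorem for minimization over a closed convex set with interior. The theorem concerns a nondegenerate stationary point of a $C^2$ function that lies on a class-$C^2$ identifiable surface and satisfies a second-order sufficient condition there. It asserts quadratic growth, an error bound, identification of the surface, and local convergence of the gradient projection method. All four assertions are obtained by examining one step of that method, using the Lagrange multiplier rule and Taylor's theorem. The underlying lemma also leads to short proofs of Wright's results on smoothness of the projection (class $C^p$, $p\ge2$) and on finite identification at nondegenerate limit points ($p\ge1$).

**Key words.** identifiable surface, gradient projection, quadratic growth, error bound

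**AMS subject classifications.** 90C25, 90C30, 65K05

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\Omega}F(x),\tag{1}$$

for a closed convex set $\Omega\subset\mathbb R^n$ and a $C^1$ function $F$. We work near a point $x^*$ that is nondegenerate in the sense of Dunn [5], that is,

$$-\nabla F(x^*)\in\operatorname{ri}(N(x^*)),\tag{2}$$

where $N(x^*)$ is the normal cone to $\Omega$ and ri denotes relative interior.

Extending work of Dunn [5] and of Burke and Moré [1] to curved boundaries, Wright [13] introduced identifiable surfaces. We take his main theorem to be the capture and convergence result [13, Thm. 3.2]. It derives four conclusions from (2) and a second-order condition on the surface: quadratic growth, an error bound, identification, and local convergence. His proof solves three systems of equations by the implicit function theorem. It then needs a case analysis for the growth estimate, a null-space calculation for the error bound, and a theorem from [5] for convergence.

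Later work provides other routes. Lewis [8] related identifiable surfaces to partial smoothness. Hare and Lewis [6] and Drusvyatskiy and Lewis [3] proved identification in that setting and transferred quadratic growth from the surface to the whole set. The shortest route that we know through this literature has four stages.

1. Prove identification. Wu, Lee, and Xie [14, Lemma 3.5] do so for $C^1$ surfaces, using a graph representation and a limiting direction.
2. Prove linear growth away from the surface, and deduce quadratic growth. Lewis and Tian [9, Thm. 2.6, Cor. 2.9] use Ekeland's principle for this; see also [14, Thm. 3.6].
3. Obtain a subgradient error bound and convert it into a bound on the length of a step, as in [14, §§4, 6]; see also [4].
4. Apply a convergence theorem for descent methods.

Those results hold far beyond (1), and we do not reprove them in their generality. For Wright's theorem, however, the linear growth estimate and the transfer and conversion theorems can all be dropped. Let $z$ be the result of one gradient projection step from a point $x$ near $x^*$. A short lemma puts $z$ on the surface and supplies its multipliers. Taylor's theorem compares $z$ with $x^*$, and the usual descent inequality compares $x$ with $z$. These two comparisons give the whole theorem.

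Several ideas are borrowed. Projecting onto the surface and then checking that the residual is normal to $\Omega$ is the plan of [13, Lemma 2.2], and agreement of the two projections is a theme of [3, 6]. Our observation is that *any* nearest point of the surface will serve, so no uniqueness or smooth dependence has to be established. Comparing $x$ with a better point on the surface is the strategy of [9]; here the algorithm supplies that point. Combining sufficient decrease with an error bound is standard; see Luo and Tseng [10]. The contribution is the proof, and no novelty is claimed for the statements.

In §2 we prove the lemma and recover Wright's theorem on smoothness of the projection. In §3 we prove the main theorem and his two finite identification theorems. No result of [13] is assumed.

Throughout, $B$ is the open Euclidean unit ball and $P$ is the projection onto $\Omega$. We use the facts that $P$ is nonexpansive and that

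$$z=P(u)\iff z\in\Omega\ \text{ and }\ u-z\in N(z).\tag{3}$$

For a map $g=(g_1,\dots,g_r)$, the matrix $\nabla g(z)$ has columns $\nabla g_i(z)$. The Lagrange multiplier rule is used in its classical form: if $z$ is a local extremum of $f$ subject to $g=0$, both are $C^1$, and $\nabla g(z)$ has full column rank, then $\nabla f(z)\in\operatorname{range}\nabla g(z)$. Vector inequalities are componentwise.

## 2. Identifiable surfaces and the projection onto $\Omega$

The following assumption, as in [13], is in force from now on.

*Assumption* 1. The set $\Omega$ is closed and convex, and $\operatorname{int}(\Omega)\neq\emptyset$.

We restate [13, Def. 2] in matrix notation.

**DEFINITION 1.** Let $p\ge1$. A connected set $S\subset\Omega$ is a *class-$C^p$ identifiable surface* if it is an open subset of $\operatorname{int}(\Omega)$, or if it lies in $\partial\Omega$ and has the following property. For every $\bar x\in S$ and $\bar v\in\operatorname{ri}(N(\bar x))$, there are $\epsilon>0$ and a $C^p$ map $g:\bar x+\epsilon B\to\mathbb R^r$ such that

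(a) the zero set of $g$ is $S_\epsilon=S\cap(\bar x+\epsilon B)$;

(b) for each $z\in S_\epsilon$, the columns of $\nabla g(z)$ are linearly independent and belong to $N(z)$;

(c) $\bar v=\nabla g(\bar x)\lambda$ for some $\lambda>0$ whose components sum to one.

Wright asks for this property only when $\bar x+\bar v\notin\Omega$, but that is automatic. At a boundary point, $N(\bar x)$ is nonzero and, by Assumption 1, contains no line. Hence $0\notin\operatorname{ri}(N(\bar x))$.

We never use the normalization of $\lambda$. The interior case is therefore covered below by taking $r=0$ and omitting the terms in $g$. By (a) and (b), $S_\epsilon$ is a $C^p$ manifold. Its tangent cone $T_S(z)$ is the null space of $\nabla g(z)^T$ [11, Example 6.8].

**LEMMA 2.1.** *Let $S$ be a class-$C^p$ identifiable surface, $p\ge1$. Let $\bar x,\bar v,\epsilon,g,\lambda$ be as in Definition 1, and fix $\bar\sigma\in(0,1]$. For all $(x,v)\in\mathbb R^n\times\mathbb R^n$ near $(\bar x,\bar v)$ and all $\sigma\in[\bar\sigma,1]$, the point $z=P(x+\sigma v)$ lies in $S_\epsilon$, and*

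$$v+\frac{x-z}{\sigma}=\nabla g(z)\mu\tag{4}$$

*for some $\mu>0$. Moreover, $(z,\mu)\to(\bar x,\lambda)$ as $(x,v)\to(\bar x,\bar v)$, uniformly in $\sigma$.*

*Proof.* Put $u=x+\sigma v$. Define $z$, for the moment, to be any point nearest to $u$ in the set $\{s\in S:\|s-\bar x\|\le\epsilon/2\}$, which is compact by (a). Expanding $\|u-z\|^2\le\|u-\bar x\|^2$ and using $\bar v^T(z-\bar x)\le0$, we obtain

$$\|z-\bar x\|^2\le2(u-\bar x)^T(z-\bar x)\le2(u-\bar x-\sigma\bar v)^T(z-\bar x).$$

Hence $\|z-\bar x\|\le2\|x-\bar x\|+2\|v-\bar v\|$.

For $(x,v)$ near $(\bar x,\bar v)$, the constraint $\|s-\bar x\|\le\epsilon/2$ is thus inactive at $z$, and the multiplier rule gives (4) for some $\mu\in\mathbb R^r$. Uniformly in $\sigma$, the left side of (4) tends to $\bar v=\nabla g(\bar x)\lambda$, and $\nabla g(z)$ tends to $\nabla g(\bar x)$, which has full column rank. Therefore $\mu\to\lambda$, and so $\mu>0$ when $(x,v)$ is close enough to $(\bar x,\bar v)$. By (b), $u-z=\sigma\nabla g(z)\mu\in N(z)$. Now (3) shows that $z=P(u)$. □

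This lemma is the only result of this section that §3 requires. We pause to recover [13, Lemma 2.2 and Thm. 2.6], which extend a theorem of Holmes [7]; related results appear in [2, 12]. The map $\Phi$ below is the familiar one from the tubular neighborhood theorem. Nonexpansiveness of $P$ makes its derivative nonsingular, so no curvature calculation is needed. As in [13], $\operatorname{lin}(T(x))=N(x)^\perp$ is the lineality space of the tangent cone to $\Omega$.

**THEOREM 2.2.** *If $S$ is a class-$C^p$ identifiable surface, $p\ge1$, then*

$$K=\{x+v: x\in S,\ v\in\operatorname{ri}(N(x))\}$$

*is open. If $p\ge2$, then $P$ is $C^{p-1}$ on $K$, and $P'(y)$ maps $\operatorname{lin}(T(P(y)))$ bijectively onto itself for each $y\in K$.*

*Proof.* Let $y=\bar x+\bar v\in K$, and take $\epsilon,g,\lambda$ from Definition 1. If $z\in S_\epsilon$ and $w\in N(z)$, then $z$ maximizes $s\mapsto w^Ts$ on $S$. The multiplier rule and (b) therefore give

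$$\{\nabla g(z)\mu:\mu>0\}\subset N(z)\subset\operatorname{range}\nabla g(z).\tag{5}$$

The first set is open in the third, so it lies in $\operatorname{ri}(N(z))$. By Lemma 2.1 with $x=\bar x$ and $\sigma=1$, every point near $y$ has the form

$$\Phi(z,\mu)=z+\nabla g(z)\mu,\qquad z\in S_\epsilon,\ \mu>0,$$

and hence belongs to $K$.

Now let $p\ge2$. Then $\Phi$ is a $C^{p-1}$ map on the $n$-dimensional manifold $S_\epsilon\times(0,\infty)^r$. By (3) and (5), $P(\Phi(z,\mu))=z$, so

$$\|\Phi(z,\mu)-\Phi(\bar x,\lambda)\|\ge\|z-\bar x\|.$$

The derivative $A$ of $\Phi$ at $(\bar x,\lambda)$ thus satisfies $\|A(h,\eta)\|\ge\|h\|$ on $T_S(\bar x)\times\mathbb R^r$. Since also $A(0,\eta)=\nabla g(\bar x)\eta$, the map $A$ is injective, and hence bijective. By the inverse function theorem, $\Phi$ has a $C^{p-1}$ local inverse near $y$. Its first component is $P$.

Finally, $P'(y)A(h,\eta)=h$. So $P'(y)$ has range $T_S(\bar x)$ and kernel $\operatorname{range}\nabla g(\bar x)=T_S(\bar x)^\perp$, and it is a bijection of $T_S(\bar x)$. By (5), $T_S(\bar x)=N(\bar x)^\perp$. □

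## 3. Finite identification and local convergence of algorithms

Write

$$x(\sigma)=P(x-\sigma\nabla F(x)).$$

The gradient projection method starts from $x_0\in\Omega$ and sets $x_{k+1}=x_k(\sigma_k)$ with $\sigma_k\in(0,1]$. Fix $0<\gamma_1<\gamma_2<1$ and put $D_k=\nabla F(x_k)^T(x_k-x_{k+1})$. The Goldstein steplength rule of [5, 13] ensures that

$$F(x_k)-F(x_{k+1})\ge\gamma_1D_k,\tag{6}$$

$$\sigma_k=1\quad\text{or}\quad F(x_k)-F(x_{k+1})\le\gamma_2D_k.\tag{7}$$

We need (6) and (7) only for iterates in some neighborhood of $x^*$. (As printed, the unit-step test in [13, (12)–(13)] compares $\gamma_1$ with the decrease in $F$ rather than with its ratio to $D_k$. That version is covered too: near $x^*$ the test fails, so [13, (14)] applies and gives (6) and (7).)

The first result is [13, Thm. 3.1]. It is stated there for $p\ge1$, although its proof invokes a lemma that assumes $p\ge2$. Lemma 2.1 covers every $p\ge1$.

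**THEOREM 3.1.** *Let $x^*$ satisfy (2) and lie on a class-$C^p$ identifiable surface $S$, $p\ge1$. Suppose that $x_{k+1}=x_k(\sigma_k)$, that $\sigma_k\in[\bar\sigma,1]$ for some fixed $\bar\sigma>0$, and that $x_k\to x^*$. Then $x_k\in S$ for all large $k$.*

*Proof.* Apply Lemma 2.1 with $(\bar x,\bar v)=(x^*,-\nabla F(x^*))$ and $(x,v)=(x_k,-\nabla F(x_k))$. □

The main theorem uses Wright's second-order hypothesis.

*Assumption* 2. The point $x^*$ satisfies (2) and lies on a class-$C^p$ identifiable surface $S$, $p\ge2$, and $F$ is $C^2$ near $x^*$. Let $g$ and $\lambda^*>0$ be given by Definition 1 for $(\bar x,\bar v)=(x^*,-\nabla F(x^*))$, so that $\nabla F(x^*)+\nabla g(x^*)\lambda^*=0$. For some $\alpha>0$, the matrix

$$H=\nabla^2F(x^*)+\sum_{i=1}^r\lambda_i^*\nabla^2g_i(x^*)$$

satisfies $h^THh\ge\alpha\|h\|^2$ for all $h\in T_S(x^*)$.

**DEFINITION 2.** A stationary point $x^*$ is a *stable local attractor* if for every $d_2>0$ there is $d_1>0$ such that all iterate sequences with $\|x_0-x^*\|\le d_1$ stay within distance $d_2$ of $x^*$ and converge to $x^*$.

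The next theorem contains [13, Thm. 3.2]. That result asserts (ii) only for $x\in S$ and $\sigma=1$, and its notion of attractor asks only for some $d_2$.

**THEOREM 3.2.** *Let Assumption 2 hold.*

(i) *There are $\rho_1,\alpha_1>0$ such that*
$$x\in\Omega,\ \|x-x^*\|\le\rho_1\ \Longrightarrow\ F(x)-F(x^*)\ge\alpha_1\|x-x^*\|^2.$$

(ii) *For each $\bar\sigma\in(0,1]$ there are $\rho_2,\alpha_2>0$ such that*
$$\|x-x^*\|\le\rho_2,\ \sigma\in[\bar\sigma,1]\ \Longrightarrow\ \|x-x(\sigma)\|\ge\alpha_2\|x-x^*\|.$$

(iii) *For each $\bar\sigma\in(0,1]$ there is $\rho_3>0$ such that*
$$\|x-x^*\|\le\rho_3,\ \sigma\in[\bar\sigma,1]\ \Longrightarrow\ x(\sigma)\in S.$$

(iv) *The point $x^*$ is a stable local attractor for the gradient projection method with steps satisfying (6) and (7). Every iterate sequence that converges to $x^*$ lies in $S$ from some index on.*

*Proof.* We first record the usual second-order estimate along $S$. For $a,b\in S$ near $x^*$ and $\mu$ near $\lambda^*$,

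$$F(b)-F(a)\ge[\nabla F(a)+\nabla g(a)\mu]^T(b-a)+\tfrac{\alpha}{4}\|b-a\|^2.\tag{8}$$

To see this, put $d=b-a$ and let $(a,b,\mu)\to(x^*,x^*,\lambda^*)$. Since $g(a)=g(b)=0$, we have $\nabla g(x^*)^Td=o(\|d\|)$. Thus $d$ is within $o(\|d\|)$ of $T_S(x^*)$, and $d^THd\ge(\alpha-o(1))\|d\|^2$. Taylor's theorem for $F+\mu^Tg$ gives

$$F(b)-F(a)=[\nabla F(a)+\nabla g(a)\mu]^Td+\tfrac12d^THd+o(\|d\|^2),$$

and (8) follows.

Let $L\ge\max(1,\alpha)$ be a Lipschitz constant for $\nabla F$ on a ball about $x^*$, and write $z=x(\sigma)$. Since $x^*(\sigma)=x^*$ and $P$ is nonexpansive,

$$\|z-x^*\|\le(1+L)\|x-x^*\|\tag{9}$$

for $x$ near $x^*$ and all $\sigma\in(0,1]$. We prove the parts in the order (iii), (ii), (i), (iv).

(iii) This is Lemma 2.1 with $v=-\nabla F(x)$.

(ii) Let $x$ be near $x^*$ and $\sigma\in[\bar\sigma,1]$. The same application of the lemma gives $\mu$ near $\lambda^*$ such that

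$$q:=\nabla F(z)+\nabla g(z)\mu=\frac{x-z}{\sigma}+\nabla F(z)-\nabla F(x).$$

Apply (8) to the triples $(x^*,z,\lambda^*)$ and $(z,x^*,\mu)$ to obtain

$$\tfrac{\alpha}{4}\|z-x^*\|^2\le F(z)-F(x^*)\le q^T(z-x^*).\tag{10}$$

Hence $\frac{\alpha}{4}\|z-x^*\|\le\|q\|\le(L+1/\bar\sigma)\|x-z\|$. The triangle inequality gives (ii), with $1/\alpha_2=1+4(L+1/\bar\sigma)/\alpha$.

(i) Let $x\in\Omega$ be near $x^*$, let $\sigma\in(0,1]$, and put $D=\nabla F(x)^T(x-z)$. By (3), $(x-\sigma\nabla F(x)-z)^T(x-z)\le0$. Together with the Lipschitz bound, which applies by (9), this gives the standard descent inequalities

$$\|x-z\|^2\le\sigma D,\qquad F(x)-F(z)\ge D-\tfrac L2\|x-z\|^2\ge\left(1-\tfrac{L\sigma}{2}\right)D.\tag{11}$$

Take $\sigma=\bar\sigma=1/L$. Then $F(x)-F(z)\ge\frac L2\|x-z\|^2$. Adding the first inequality in (10), we find

$$F(x)-F(x^*)\ge\tfrac{\alpha}{4}\left(\|x-z\|^2+\|z-x^*\|^2\right)\ge\tfrac{\alpha}{8}\|x-x^*\|^2.$$

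(iv) Take $\bar\sigma=(1-\gamma_2)/L$. Let $\rho>0$ be small enough that (i)–(iii), (6), (7), (9), and (11) apply at points of $\Omega$ within distance $\rho$ of $x^*$. Suppose that $x_k$ is such a point.

If $D_k>0$, then (7) and (11) give $\sigma_k=1$ or $1-L\sigma_k/2\le\gamma_2$, so $\sigma_k\ge\bar\sigma$. Otherwise $x_{k+1}=x_k$ by (11). Then $x_k$ is stationary, and we may take $\sigma_k=1$ without changing the sequence. In both cases $x_{k+1}\in S$ by (iii), while (6), (11), and (ii) yield

$$F(x_k)-F(x_{k+1})\ge\gamma_1\|x_k-x_{k+1}\|^2\ge\gamma_1\alpha_2^2\|x_k-x^*\|^2.\tag{12}$$

Consider the following neighborhood of $x^*$ relative to $\Omega$:

$$V=\left\{x\in\Omega:\ \|x-x^*\|\le\rho,\ \ F(x)-F(x^*)\le\frac{\alpha_1\rho^2}{(1+L)^2}\right\}.$$

If $x_k\in V$, then $\|x_k-x^*\|\le\rho/(1+L)$ by (i), and so $x_{k+1}\in V$ by (9) and (12). Thus, once an iterate lies in $V$, all later iterates lie in $V\cap S$. Since $F\ge F(x^*)$ on $V$, summing (12) gives $\sum_k\|x_k-x^*\|^2<\infty$, so $x_k\to x^*$. As $\rho$ may be arbitrarily small, $x^*$ is a stable local attractor. Every iterate sequence converging to $x^*$ enters $V$, which proves the last assertion. □

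We close with Newton-like methods, in which the direction $p_k$ solves

$$\min_{d}\ \nabla F(x_k)^Td+\tfrac12d^TB_kd\quad\text{subject to}\quad x_k+d\in\Omega.\tag{13}$$

The matrix $B_k$ may be taken to be symmetric. The following result is [13, Thm. 3.3].

**THEOREM 3.3.** *Let $x^*$ satisfy (2) and lie on a class-$C^p$ identifiable surface $S$, $p\ge1$. Suppose that $p_k$ solves (13), that $x_k\to x^*$ and $p_k\to0$, and that the matrices $B_k$ are bounded. Then $x_k+p_k\in S$ for all large $k$.*

*Proof.* Optimality in (13) gives $v_k:=-\nabla F(x_k)-B_kp_k\in N(x_k+p_k)$, so $x_k+p_k=P(x_k+p_k+v_k)$ by (3). Since $(x_k+p_k,v_k)\to(x^*,-\nabla F(x^*))$, the result follows from Lemma 2.1 with $\sigma=1$. □
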